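\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}

\title{Isometries and MacWilliams identities for\\ weights which respect support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the group of linear isometries of an arbitrary weight which respects support, over every finite field $\F_q$. Machado and Firer described this group for $q>2$, and their description does not extend to $q=2$. We prove that it is always generated by coordinate permutations and by isometries which alter a single coordinate. We then classify the groups that occur over $\F_2$, where coordinates may be dominated by parity checks and each block contributes a general linear, a symmetric or an affine group. Next we drop linearity. We show that isometric weights which respect support differ by a permutation of coordinates, and we list all isometries when $q>2$ and, for every $q$, when the weight is a labeled-poset-block weight. Finally, we give a necessary and sufficient condition, the same for every field, for two weights which respect support to be related by a MacWilliams identity.
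\end{abstract}

\section{Introduction}

A metric is useful for nearest neighbor decoding when it allows efficient algorithms and ranks error patterns sensibly. For a metric $d$ on $\F_q^n$, these demands lead to two conditions.

\textbf{P1} \emph{Weight condition:} $d(x,y)=w(x-y)$ for some function $w$, so that syndrome decoding is available.

\textbf{P2} \emph{Support condition:} $w(x)\le w(y)$ whenever $\supp x\subseteq\supp y$, so that further errors never lower the weight.

Machado and Firer \cite{MF} call such a function an \emph{S-weight}. The class includes the poset \cite{BGL}, combinatorial \cite{Gab}, poset-block \cite{APF}, digraph \cite{EFM} and labeled-poset-block \cite{MF} weights. Linear isometries, which define equivalence of codes, have been studied one family at a time \cite{PFKH,APF,EFM,PMF,XKHiso}. The most general result is \cite[Thm.~1]{MF}: \emph{for $q>2$}, the group of linear isometries of an S-weight is generated by permutations and by maps which respect domination. Here $j$ dominates $i$ if the weight of a vector with $x_j\ne0$ does not depend on $x_i$.

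The restriction on $q$ remains in the journal version of \cite{MF}. Xu, Kan and Han \cite[Thm.~3.1]{XKHiso} allow every alphabet, but only for weights which come from a poset and satisfy a strictness condition. The following example shows that the binary case is different.

\begin{example}\label{ex}
Let $n\ge4$ and $w=\lceil w_H/r\rceil$, where $w_H$ is the Hamming weight. This is the combinatorial weight of the covering by all $r$-subsets. Table~\ref{tab:ex} gives its linear isometries, as computed from Theorems~\ref{thm:linear} and~\ref{thm:binary}. In the first three rows no coordinate dominates another. Permutations and dominations therefore give only the monomial group, which is $S_n$ for $q=2$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
$r$ & $q>2$ & $q=2$\\ \hline
$1$ & monomial group & $S_n$\\
$2$ & monomial group & $S_{n+1}$\\
$n-1$ & monomial group & $AGL_{n-1}(2)$\\
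$n$ & $GL_n(q)$ & $GL_n(2)$\\ \hline
\end{tabular}
\vspace{3pt}
\caption{Linear isometries of $\lceil w_H/r\rceil$}\label{tab:ex}
\end{table}

There are also examples without any permutation symmetry. On $\F_2^3$, give the vectors $100$, $010$, $110$, $001$, $101$, $011$, $111$ the weights $1,2,2,3,3,4,5$. Again no coordinate dominates another, but replacing $x_1$ by $x_1+x_2+x_3$ is an isometry.
\end{example}

Less is known about isometries which are not linear. They have been determined for unions of disjoint chains of equal length \cite{PFA,PP}, while for a general poset Hyun \cite{Hyun} describes a subgroup. MacWilliams identities have been classified for poset \cite{KO}, poset-block \cite{PF} and combinatorial \cite{PMF} weights, and for labeled-poset-block weights over a hierarchical poset \cite[Thm.~5]{MF}, \cite{XKHref}. This work treats the three questions for arbitrary S-weights.

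In Section~\ref{sec:linear} we determine the linear isometries for every $q$ (Theorem~\ref{thm:linear}) and classify the groups that occur for $q=2$ (Theorem~\ref{thm:binary}). As a by-product we obtain a statement on monotone functions conjectured by Keller and Pilpel \cite{KP}. In Section~\ref{sec:all} we characterize all isometries, linear or not (Theorem~\ref{thm:all}). We list them explicitly for a class which contains every S-weight with $q>2$ and every labeled-poset-block weight (Theorem~\ref{thm:poset}). In Section~\ref{sec:mac} we determine, for every $q$, the pairs of S-weights which satisfy a MacWilliams identity (Theorem~\ref{thm:mac}).

\section{Linear isometries of weights which respect support}\label{sec:linear}

Let $V=\F_q^n$, with standard basis $e_1,\dots,e_n$, and let $[n]=\{1,\dots,n\}$. We write $x_K$ for the restriction of $x$ to $K\subseteq[n]$, and $1_X$ for the indicator function of $X$. A matrix $T$ acts on vectors from the left and on parity checks from the right. Thus $(aT)\cdot x=a\cdot Tx$, and $e_jT$ is the $j$-th row of $T$. A permutation $\sigma$ acts by $\sigma e_i=e_{\sigma(i)}$. We fix a nontrivial additive character $\chi$ of $\F_q$ and put
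\[
\chi_a(x)=\chi(a\cdot x),\qquad \widehat g(a)=\sum_{x\in V}g(x)\chi_a(x).
\]

\begin{definition}
An \emph{S-weight} is a function $w:V\to\mathbb R$ which vanishes only at $0$ and satisfies P2. An \emph{isometry} from $w$ to $w'$ is a map $T:V\to V$ with $w'(Ty-Tx)=w(y-x)$ for all $x,y$. The group of linear isometries of $w$ is denoted by $GL(n,q,w)$.
\end{definition}

Every isometry is bijective. The triangle inequality plays no role. Objects attached to $w'$ will carry a prime.

\subsection{Checks which dominate a coordinate}

For $x$ with $x_i=0$, let $\delta_i(x)=w(x+e_i)-w(x)\ge0$. These are the edge labels of the Hamming cube used in \cite{MF}. The \emph{influence} of $i$ is $t_i=\sum_{x_i=0}\delta_i(x)$, and it is positive. We set
\begin{gather*}
H_i=\spn\{x: x_i=0,\ \delta_i(x)>0\},\qquad W_i=H_i^\perp,\\
D_i=\{a\in W_i:a_i=0\},\qquad \Phi_i=\{a\in W_i:a_i\ne0\}.
\end{gather*}
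Then $e_i\in\Phi_i$, $W_i=D_i\oplus\F_qe_i$, and $\Phi_i$ spans $W_i$. The elements of $D_i$ are the checks which \emph{dominate} $i$: if $x$ violates one of them, then $w(x)$ does not depend on $x_i$. Domination by a coordinate $j$ is the case $e_j\in D_i$.

For $a_i\ne0$, let $R_{i,a}$ be the identity matrix with its $i$-th row replaced by $a$.

\begin{proposition}
$R_{i,a}$ is an isometry of $w$ if, and only if, $a\in\Phi_i$.
\end{proposition}
\begin{IEEEproof}
For $x_i=0$, the map sends $x+se_i$ to $x+(a\cdot x+a_is)e_i$. If $\delta_i(x)=0$, all these vectors have the same weight. If $\delta_i(x)>0$, the weights are preserved exactly when $a\cdot x=0$.
\end{IEEEproof}

Let $\N$ be the group generated by the $R_{i,a}$ with $i\in[n]$ and $a\in\Phi_i$, that is, by the linear isometries which alter one coordinate. Our main tool is the real function $f=-\widehat w$. If $T$ is a linear isometry from $w$ to $w'$, a change of variables gives
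\begin{equation}\label{eq:inv}
f'(a)=f(aT).
\end{equation}
For $q=2$, the next inequality is the familiar bound of a Fourier coefficient by an influence.

\begin{lemma}\label{lem:fourier}
If $a_i\ne0$, then $f(a)\le t_i$, with equality if, and only if, $a\in\Phi_i$.
\end{lemma}
\begin{IEEEproof}
Since $\sum_{s\ne0}\chi(a_is)=-1$, summing first over the $i$-th coordinate gives $f(a)=\sum_{x_i=0}\delta_i(x)\chi(a\cdot x)$. Hence $f(a)\le t_i$, with equality exactly when $\chi(a\cdot x)=1$ for all $x$ with $\delta_i(x)>0$. The set of these $x$ is closed under nonzero scalars, so the condition means that $a\in H_i^\perp$.
\end{IEEEproof}

The next lemma is a basis exchange argument, of the kind used for optimal bases of a matroid. By \eqref{eq:inv}, it applies to every $T\in GL(n,q,w)$.

\begin{lemma}\label{lem:exchange}
An invertible matrix $T$ satisfies $\sum_jf(e_jT)\le\sum_it_i$. If equality holds, then $T=\sigma R$, where $R\in\N$ and $\sigma$ is a permutation matrix which agrees with $T$ in each row of $T$ that is a standard basis vector.
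\end{lemma}
\begin{IEEEproof}
As $\det T\ne0$, there is a permutation $\rho$ with $T_{j\rho(j)}\ne0$ for all $j$. Lemma~\ref{lem:fourier} gives the inequality, and shows that equality forces $e_jT\in\Phi_{\rho(j)}$ for all $j$.

Suppose that equality holds and that $a=e_jT$ is not a standard basis vector. Put $i=\rho(j)$. No row of $T$ equals $e_i$, because $\rho$ is injective. Thus $TR_{i,a}^{-1}$ keeps the standard rows of $T$, and its $j$-th row is $e_i$. It still attains equality, by \eqref{eq:inv}. After at most $n$ such steps we reach a permutation matrix.
\end{IEEEproof}

\begin{lemma}\label{lem:edge}
Let $X\subseteq V$ satisfy $\{a\in X:a_i\ne0\}=\Phi_i$. For $x_i=0$ and $s\ne0$,
\[
\widehat{1_X}(x)-\widehat{1_X}(x+se_i)=
\begin{cases}|W_i|&\text{if }x\in W_i^\perp,\\ 0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
The difference is $\sum_{a\in X}\chi(a\cdot x)(1-\chi(sa_i))$. Terms with $a_i=0$ vanish, so we may replace $X$ by $W_i$. Now $\widehat{1_{W_i}}=|W_i|\,1_{W_i^\perp}$, and $x+se_i\notin W_i^\perp$ because $e_i\in W_i$.
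\end{IEEEproof}

\subsection{The group of linear isometries}

Write $i\preceq j$ if some $a\in\Phi_i$, or equivalently some $a\in W_i$, has $a_j\ne0$.

\begin{lemma}\label{lem:order}
Let $i\ne j$ and $i\preceq j$.
\begin{enumerate}
\item We have $t_i\le t_j$. If $t_i=t_j$, then every $a\in\Phi_i$ with $a_j\ne0$ lies in $\Phi_j$, and so $j\preceq i$.
\item Every $d\in D_j$ with $d_i=0$ lies in $D_i$.
\item If $j\preceq l$, then $i\preceq l$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take any $a\in\Phi_i$ with $a_j\ne0$. Then $t_i=f(a)\le t_j$, and 1) follows from Lemma~\ref{lem:fourier}.

For 2), the check $aR_{j,e_j+d}=a+a_jd$ has the same value of $f$ and the same $i$-th entry as $a$. It therefore lies in $\Phi_i$, and $d\in W_i$.

For 3), we may assume $l\ne i,j$ and choose $d\in D_j$ with $d_l\ne0$. If $d_i=0$, use 2). Otherwise $j\preceq i$, so $t_i=t_j$, and $e_j+d\in\Phi_i$ by 1).
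\end{IEEEproof}

Thus $\preceq$ is a preorder. Its equivalence classes are called \emph{blocks}, and they form a poset. The influence has a constant value $t_K$ on a block $K$, and $K\prec L$ implies $t_K<t_L$. We put
\[
\Phi_K=\bigcup_{i\in K}\Phi_i,\qquad Z_K=\{a\in W_i:a_K=0\}\quad(i\in K).
\]
By Lemma~\ref{lem:order}, $Z_K$ does not depend on $i$, and
\begin{align}
\{a\in\Phi_K:a_i\ne0\}&=\Phi_i&&\text{for }i\in K,\label{eq:star}\\
D_j&\subseteq Z_K&&\text{for }j\in L\succ K.\label{eq:nest}
\end{align}
By Lemma~\ref{lem:fourier}, $\Phi_K$ is the set of checks $a$ with $a_K\ne0$ and $f(a)=t_K$. These checks are supported on the blocks $L\succeq K$, so the sets $\Phi_K$ are disjoint. By \eqref{eq:star}, the elements of $\Phi_K$ with a given restriction to $K$ form a coset of $Z_K$.

Call $T$ \emph{triangular} if $T_{ij}\ne0$ implies $i\preceq j$. The invertible triangular matrices form a group containing $\N$. Their diagonal blocks $T_{KK}$ are invertible, and a triangular permutation preserves each block.

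\begin{proposition}\label{prop:N}
The group $\N$ contains all permutations which preserve each block. It consists of the invertible matrices $T$ such that $e_iT\in\Phi_K$ for every block $K$ and every $i\in K$.
\end{proposition}
\begin{IEEEproof}
Let $i\ne j$ lie in one block, and choose $a\in\Phi_i\cap\Phi_j$. The matrix $R_{i,a}R_{j,a}^{-1}\in\N$ has $i$-th row $e_j$, and $l$-th row $e_l$ for $l\ne i,j$. By Lemma~\ref{lem:exchange}, the transposition $(i\,j)$ lies in $\N$.

If $T\in\N$ and $i\in K$, then $e_iT$ is nonzero on $K$ and $f(e_iT)=t_K$. Hence $e_iT\in\Phi_K$. Conversely, an invertible matrix with such rows is triangular and attains equality in Lemma~\ref{lem:exchange}. So $T=\sigma R$ with $R\in\N$. The permutation $\sigma=TR^{-1}$ is triangular, and therefore lies in $\N$.
\end{IEEEproof}

Let $\A$ be the group of permutations which preserve $w$ and are increasing on each block.

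\begin{theorem}\label{thm:linear}
Let $w,w'$ be S-weights over any finite field. Every linear isometry from $w$ to $w'$ has the form $\sigma R$, where $R\in\N$ and $\sigma$ is a permutation with $w'\circ\sigma=w$. Moreover,
\[
GL(n,q,w)=\N\rtimes\A .
\]
\end{theorem}
\begin{IEEEproof}
For such an isometry $T$, equation \eqref{eq:inv} and Lemma~\ref{lem:exchange} give $\sum t'_j=\sum f(e_jT)\le\sum t_i$. The reverse inequality follows from $T^{-1}$. Hence $T=\sigma R$ with $R\in\N$, and $w'\circ\sigma=w\circ R^{-1}=w$.

A permutation which preserves $w$ permutes the blocks and normalizes $\N$. By Proposition~\ref{prop:N}, it is the product of an element of $\A$ and an element of $\N$. Finally, an element of $\A\cap\N$ preserves each block and is increasing on it, so it is the identity.
\end{IEEEproof}

\begin{remark}\label{rem:poset}
We say that $w$ is of \emph{poset type} if $W_i=\spn\{e_j:j\succeq i\}$ for all $i$. In that case $\N$ is the group of all invertible triangular matrices.

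For $q>2$ every S-weight is of poset type. Indeed, $H_i$ is stable under invertible diagonal matrices, so it is spanned by standard basis vectors, and so is $W_i$. A labeled-poset-block weight is of poset type for every $q$, because $\delta_i(x)>0$ exactly when $x$ vanishes on the block of $i$ and on those above it. In these two cases we recover the groups of \cite[Thms.~1 and~3]{MF}.
\end{remark}

Keller and Pilpel \cite{KP} conjectured the following statement and proved it for upper triangular $T$. Their other conjecture, that a linear change of variables cannot decrease the total influence of a monotone Boolean function, was proved by Christofides \cite{Chr}.

\begin{corollary}
Let $g:\F_2^n\to\mathbb R$ and $T\in GL_n(2)$. If $g$ and $g\circ T$ are both monotone increasing, then $g\circ T=g\circ\sigma$ for some permutation $\sigma$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:linear} to $w'=g-g(0)+1_{V\setminus\{0\}}$ and $w=w'\circ T$.
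\end{IEEEproof}

\subsection{The binary case}

We now find all the possibilities for $\N$ and $\A$ when $q=2$. Write $e_K=\sum_{j\in K}e_j$.

\begin{table*}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Type & $k=|K|$ & Generators of $D_i$ modulo $Z_K$, for $i\in K$ & Restrictions of $\Phi_K$ to $K$ & $G_K$\\ \hline
linear & $k\ge1$ & $e_j+\theta_K$ \quad ($j\in K\setminus\{i\}$) & all nonzero vectors & $GL_k(2)$\\
symmetric & $k\ge3$ & $e_{K\setminus\{i\}}+\theta_K$ & $e_K$ and the $e_j$, $j\in K$ & $S_{k+1}$\\
affine & $k\ge4$ & $e_j+e_l$ \quad ($j,l\in K\setminus\{i\}$) & all vectors of odd Hamming weight & $AGL_{k-1}(2)$\\ \hline
\end{tabular}
\vspace{3pt}
\caption{The three types of binary blocks}\label{tab:types}
\end{table*}

\begin{definition}
A \emph{parity structure} on $[n]$ is a partition into partially ordered blocks, together with the following data for each block $K$: a type from Table~\ref{tab:types}, a subspace $Z_K\subseteq\F_2^n$, and a vector $\theta_K$ taken modulo $Z_K$. We take $\theta_K=0$ if $|K|=1$ or $K$ is affine. For $i\in K$, let $D_i$ be spanned by $Z_K$ and the generators in the table. We require that:
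\begin{enumerate}
\item the support of $Z_K+\F_2\theta_K$ is the union of the blocks $L\succ K$;
\item $D_j\subseteq Z_K$ whenever $j\in L\succ K$.
\end{enumerate}
An \emph{automorphism} is a permutation $\sigma$, increasing on each block, with $\sigma D_i=D_{\sigma(i)}$ for all $i$.
\end{definition}

The subspaces $D_i$ determine the structure, and they determine $\N$ by Proposition~\ref{prop:N}. A group $\B$ of automorphisms is \emph{closed} if it contains every automorphism which maps each orbit of $\N\B$ on $V$ to itself.

\begin{theorem}\label{thm:binary}
Let $q=2$.
\begin{enumerate}
\item The subspaces $D_i$ of any S-weight are those of a parity structure. The group $\N$ has a normal subgroup of order $\prod_K|Z_K|^{|K|}$ with quotient $\prod_KG_K$.
\item For any parity structure and any group $\B$ of its automorphisms, there is an integer-valued S-weight with this structure whose spheres centered at $0$ are the orbits of $\N\rtimes\B$.
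\item The groups of linear isometries of binary S-weights are exactly the groups $\N\rtimes\B$, where $\N$ comes from a parity structure and $\B$ is closed.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) If $K=\{i\}$, then $D_i=Z_K$. Otherwise fix $i\in K$ and put $K'=K\setminus\{i\}$. By Proposition~\ref{prop:N}, the permutations of $K$ are isometries, so $D_i$ is stable under the permutations of $K'$. Also, $D_i$ does not vanish on $K'$. In what follows, $\theta$ denotes a vector which is zero on $K$.

Suppose that every $d\in D_i$ is constant on $K'$. Then $D_i=Z_K+\F_2(e_{K'}+\theta)$. This is the linear type if $|K|=2$, and the symmetric type if $|K|\ge3$.

Suppose instead that $d_j\ne d_l$ for some $d\in D_i$ and $j,l\in K'$. Adding $d$ to its image under $(j\,l)$ gives $e_j+e_l\in D_i$. Hence $D_i$ contains the space $E$ of all vectors of even Hamming weight supported on $K'$. If all elements of $D_i$ are even on $K'$, then $D_i=Z_K+E$ and $|K'|\ge3$, which is the affine type. If not, then $D_i=Z_K+E+\F_2(e_j+\theta)$, which is the linear type.

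The transposition $(i\,j)$ of $K$ carries $D_i$ to $D_j$ and fixes $\theta$ and $Z_K$. So the same type and the same $\theta$ serve for the whole block. The two requirements on a parity structure follow from the definition of $\preceq$ and from \eqref{eq:nest}.

By Proposition~\ref{prop:N}, the homomorphism $T\mapsto(T_{KK})_K$ on $\N$ has a kernel of the stated order. Its image is the product of the groups $G_K$ of invertible matrices with rows in the fourth column of Table~\ref{tab:types}. For the symmetric type, these rows are $k+1$ vectors with zero sum, any $k$ of them independent. Thus $G_K$ permutes them as $S_{k+1}$. For the affine type, $G_K$ is the stabilizer of the affine hyperplane of odd vectors.

2) Put $W_i=D_i+\F_2e_i$, $\Phi_i=e_i+D_i$, $\Phi_K=\bigcup_{i\in K}\Phi_i$ and $g_K=\widehat{1_{\Phi_K}}$. Table~\ref{tab:types} shows that \eqref{eq:star} holds, so the computation of Lemma~\ref{lem:edge} applies to $X=\Phi_K$. Since $\Phi_K+Z_K=\Phi_K$, the function $g_K$ vanishes outside $Z_K^\perp$. With $h(K)$ the height of $K$ in the poset, define
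\[
w_0(x)=\sum_K2^{nh(K)}\bigl(g_K(0)-g_K(x)\bigr).
\]
Let $i\in K$ and $x_i=0$. Only $K$ and the blocks $L\prec K$ can contribute to $w_0(x+e_i)-w_0(x)$.

If $x\notin W_i^\perp$, some $d\in D_i$ has $d\cdot x=d\cdot(x+e_i)=1$. This $d$ lies in $Z_L$ for each $L\prec K$, so all contributions are zero. If $x\in W_i^\perp$, the block $K$ contributes at least $2\cdot2^{nh(K)}$. The lower blocks contribute less than this in absolute value, because the sets $\Phi_L$ are disjoint and so $\sum_L|\Phi_L|<2^n$. Therefore $w_0$ is an S-weight with the prescribed $D_i$. It is invariant under $\N\B$.

Let $u:V\to\{0,\dots,2^n-1\}$ number the orbits of $\N\B$, with $u(0)=0$, and put $w=2^nw_0+u$. The spheres of $w$ are these orbits. If $x\in W_i^\perp$, then $w(x+e_i)>w(x)$. If $x_i=0$ and $x\notin W_i^\perp$, then $x+e_i=R_{i,e_i+d}\,x$ with $d$ as above, so $w(x+e_i)=w(x)$. Hence $w$ is an S-weight with the same $D_i$.

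3) For any S-weight, $\A$ is a group of automorphisms. It is closed, since an automorphism which preserves each orbit of $\N\A$ preserves $w$. Conversely, if $\B$ is closed, the weight constructed in 2) has $\A=\B$. Theorem~\ref{thm:linear} completes the proof.
\end{IEEEproof}

For $q=2$, the last three rows of Table~\ref{tab:ex} consist of a single block of symmetric, affine and linear type, respectively. The weight on $\F_2^3$ in Example~\ref{ex} has three blocks of size one, with $Z_{\{1\}}=\F_2(e_2+e_3)$.

\section{Isometries which need not be linear}\label{sec:all}

We return to an arbitrary field.

\subsection{The orbits of $\N$}

Put $g_K=\widehat{1_{\Phi_K}}$. This real function depends only on the coordinates in the blocks $L\succeq K$, and it vanishes outside $Z_K^\perp$. For $t\ge0$, a \emph{$t$-fiber} is a subset of $V$ obtained by fixing all the coordinates $x_j$ with $t_j>t$.

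\begin{lemma}\label{lem:orbit}
Each $g_K$ is $\N$-invariant. On a $t_K$-fiber, it is a non-increasing function of $w_H(x_K)$. If $g_K(x)=g_K(y)$ for all $K$ with $t_K>t$, then $Rx$ lies in the $t$-fiber of $y$ for some $R\in\N$.
\end{lemma}
\begin{IEEEproof}
For $a\in\Phi_K$ and $R\in\N$ we have $f(aR)=t_K$ and $(aR)_K=a_KR_{KK}\ne0$. So $\Phi_KR=\Phi_K$, and $g_K$ is invariant. The group $\N$ contains the monomial maps of $K$, and the second claim follows from Lemma~\ref{lem:edge}.

For the last claim, we treat the blocks in order of decreasing influence. Suppose that $x$ and $y$ already agree above $K$, and let $y'$ be $x$ with $x_K$ replaced by $y_K$. Then $g_K(y')=g_K(x)$, and it suffices to show that $y'\in\N x$.

After a monomial map of $K$, one of $x,y'$ arises from the other by steps $v\mapsto v+se_i$ with $i\in K$ and $v_i=0$. No step increases $g_K$, so none changes it. By Lemma~\ref{lem:edge}, $v\notin W_i^\perp$ at each step. Hence some $d\in D_i$ has $d\cdot v=s$, and $v+se_i=R_{i,e_i+d}\,v$.
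\end{IEEEproof}

\subsection{The full group of isometries}

\begin{theorem}\label{thm:all}
Let $w,w'$ be S-weights over any finite field. A map $T:V\to V$ is an isometry from $w$ to $w'$ if, and only if, for each $x\in V$ there is a permutation $\sigma_x$ with $w'\circ\sigma_x=w$ and
\[
Ty-Tx\in\sigma_x\,\N(y-x)\qquad\text{for all }y\in V.
\]
The $\sigma_x$ can be chosen to be increasing on blocks, and so that $\sigma_x(K)$ depends only on the coset $x+Z_K^\perp$.
\end{theorem}
\begin{IEEEproof}
The condition is clearly sufficient. Let $T$ be an isometry.

\emph{Step 1: invariant spaces.} The operator given by $(M\phi)(x)=-\sum_yw(x-y)\phi(y)$ satisfies $M\chi_a=f(a)\chi_a$. The map $\psi\mapsto\psi\circ T$ is unitary, preserves pointwise products, and intertwines $M'$ with $M$.

Fix $t>0$. By Lemma~\ref{lem:fourier}, the constants and the eigenfunctions with eigenvalue greater than $t$ generate the algebra of functions which are constant on $t$-fibers. By the same lemma, the eigenfunctions with eigenvalue $t$ which are orthogonal to this algebra form the space
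\[
E_t=\bigoplus_{t_K=t}E_K,\qquad E_K=\spn_{\mathbb C}\{\chi_a:a\in\Phi_K\}.
\]
So $T$ maps $t$-fibers onto $t$-fibers, and $E'_t\circ T=E_t$. On a $t$-fiber, each element of $E_K$ with $t_K=t$ is a function of $x_K$ with mean zero.

\emph{Step 2: the permutations.} We work on one $t$-fiber. Let $L$ be a block of $w'$ with $t'_L=t$, and let $a\in\Phi'_L$. For $s\in\F_q$, the function $1_{\{y:\,a\cdot y=s\}}-1/q$ lies in $E'_L$. Hence the indicator of $\{x:a\cdot Tx=s\}$ is a constant plus a sum of functions of separate blocks $x_K$ with $t_K=t$. It takes exactly two values, whereas a sum of two or more nonconstant functions of independent variables takes at least three. So it depends on exactly one block. For different $s$ these sets are nonempty and disjoint, so the block is the same for all $s$. Thus $a\cdot Tx$ is a function of a single block.

In particular, each $(Tx)_l$ with $l\in L$ is a function of one block $K_l$. Given $l,m\in L$, choose $a\in\Phi'_L$ with $a_la_m\ne0$. Up to a constant, $a\cdot Tx=\sum_{j\in L}a_j(Tx)_j$. Group the terms according to $K_j$. The groups containing $l$ and $m$ are nonconstant, because $T$ is onto a fiber. Hence $K_l=K_m$, and $(Tx)_L$ is a function of a single $x_K$.

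The same argument for $T^{-1}$ shows that $x_K$ is a function of a single block of $Tx$, which must be $L$. So $x_K\mapsto(Tx)_L$ is a bijection, $|K|=|L|$, and $K\leftrightarrow L$ matches the blocks of influence $t$ of the two weights. Given $x$, we do this for every $t$ on the $t$-fiber of $x$. We define $\sigma_x$ to map each $K$ increasingly onto its partner.

\emph{Step 3: the functions $g_K$ are preserved.} Let $t_K=t'_L=t$, and let $\eta$ be the indicator of $\{x:\sigma_x(K)=L\}$. It is constant on $t$-fibers. By Step 2, for $\psi\in E'_L$, the component of $\psi\circ T$ in $E_K$ is $\eta\cdot(\psi\circ T)$.

For $a,b\in\Phi_K$, the mean of $\chi_{a-b}$ over a $t$-fiber is zero unless $a_K=b_K$, and in that case $a-b\in Z_K$. So for $\phi_1,\phi_2\in E_K$, the fiber mean of $\phi_1\overline{\phi_2}$ is constant on the cosets of $Z_K^\perp$. We apply this to
\[
\phi_1=\eta\cdot(\chi_{e_l+z}\circ T),\qquad \phi_2=\eta\cdot(\chi_{e_l}\circ T),
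\]
with $l\in L$ and $z\in Z'_L$. The product $\phi_1\overline{\phi_2}=\eta\cdot(\chi_z\circ T)$ is already constant on fibers, so it is constant on the cosets of $Z_K^\perp$.

Taking $z=0$ shows that $\sigma_x(K)$ depends only on $x+Z_K^\perp$. Taking all $z$ shows that, for $L=\sigma_x(K)$, the map $T$ sends $x+Z_K^\perp$ into $Tx+(Z'_L)^\perp$. By symmetry it is onto.

Composition with $T$ therefore identifies the elements of $E'_L$ supported on the second coset with the elements of $E_K$ supported on the first. The orthogonal projection of $1_{\{x\}}$ on $E_K$ is $y\mapsto q^{-n}g_K(y-x)$. It is supported on the first coset, so it is also the projection on this smaller space. The same holds for $1_{\{Tx\}}$ and $E'_L$. Comparing the two projections gives
\[
g'_{\sigma_x(K)}(Ty-Tx)=g_K(y-x)\qquad\text{for all }y.
\]

\emph{Step 4: conclusion.} Fix $x$. Replace $w'$ by $w'\circ\sigma_x$, and $T$ by $y\mapsto\sigma_x^{-1}(T(x+y)-Tx)$. The two weights now have the same blocks and influences, and $g'_K\circ T=g_K$ for all $K$.

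We show that $g'_K=g_K$ by downward induction on $t=t_K$. Let $F$ be a $t$-fiber and $y\in F$. If $t_L>t$, then $g'_L(Ty)=g_L(y)=g'_L(y)$. Lemma~\ref{lem:orbit} gives $R\in\N'$ with $RTy\in F$. By Step 1, the isometry $RT$ permutes $F$, and $g'_K\circ RT=g_K$. Thus $g_K$ and $g'_K$ take each value equally often on $F$. Both are non-increasing functions of $w_H(y_K)$, so they agree on $F$.

It follows that $\Phi'_K=\Phi_K$ for all $K$, and so $\N'=\N$. Since $g_K(Ty)=g_K(y)$ for all $K$, Lemma~\ref{lem:orbit} with $t=0$ gives $Ty\in\N y$. Finally, $w'(y)=w'(Ty)=w(y)$.
\end{IEEEproof}

\begin{corollary}
Isometric S-weights differ by a permutation of coordinates. The isometries of an S-weight which fix $0$ have the same orbits on $V$ as its linear isometries.
\end{corollary}
\begin{IEEEproof}
Take $x=0$ in Theorem~\ref{thm:all}.
\end{IEEEproof}

An \emph{ideal} is a subset of $[n]$ which is closed downward for $\preceq$. We write $\langle x\rangle$ for the ideal generated by $\supp x$. If $w$ is of poset type, then $w(x)$ depends only on $\langle x\rangle$, because $\delta_i(x)=0$ for $i\in\langle x\rangle\setminus\supp x$. Moreover, $Z_K^\perp$ then consists of the vectors which vanish on all blocks $L\succ K$.

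\begin{theorem}\label{thm:poset}
Let $w$ be of poset type, for instance any S-weight with $q>2$ or any labeled-poset-block weight. The isometries of $w$ are exactly the maps given, for all blocks $K$, by
\[
(Tx)_{\sigma_x(K)}=\tau_{K,x}(x_K).
\]
Here $\sigma_x\in\A$, each $\tau_{K,x}:\F_q^K\to\F_q^{\sigma_x(K)}$ is a bijection, and both $\sigma_x(K)$ and $\tau_{K,x}$ depend only on the coordinates of $x$ in the blocks $L\succ K$.
\end{theorem}
\begin{IEEEproof}
Let $T$ be an isometry, with $\sigma_x$ as in Theorem~\ref{thm:all}. Suppose that $x$ and $y$ agree on all blocks $L\succ K$. Then $\sigma_x(K)=\sigma_y(K)$. The elements of $\N$ are triangular, so $Ty-Tx$ vanishes on $\sigma_x(K)$ exactly when $x_K=y_K$. This is the stated form.

Conversely, let $T$ have this form and put $I=\langle y-x\rangle$. If $K$ lies outside $I$ or is maximal in $I$, then $x$ and $y$ agree on all blocks $L\succ K$. So $Ty-Tx$ is zero on $\sigma_x(K)$ in the first case and nonzero in the second. As $\sigma_x$ preserves $\preceq$, we get $\langle Ty-Tx\rangle=\sigma_x(I)$. As it preserves $w$, the map $T$ is an isometry.
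\end{IEEEproof}

The maps with $\sigma_x=1$ for all $x$ form the generalized wreath product of Bailey, Praeger, Rowley and Speed \cite{BPRS}. In general $\sigma_x$ does vary with $x$. For example, two minimal elements below a common maximum may be swapped for just one value of the top coordinate.

\section{MacWilliams identities}\label{sec:mac}

In this section a \emph{weight} is any real function on $V$ which vanishes only at $0$ and is invariant under nonzero scalars. Let $\Sp(w)$ be the space of complex functions which are constant on the spheres of $w$ centered at $0$.

\begin{definition}
A pair of weights $(w,w^*)$ \emph{satisfies a MacWilliams identity} if, for every linear code $\mathcal C$, the $w$-distribution of $\mathcal C$ and the $w^*$-distribution of $\mathcal C^\perp$ determine each other.
\end{definition}

The following criterion is known \cite{GL,XKHref}.

\begin{lemma}\label{lem:mac}
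The pair $(w,w^*)$ satisfies a MacWilliams identity if, and only if, $\widehat{\Sp(w)}=\Sp(w^*)$. If $w$ and $w^*$ take equally many values, determination in one direction suffices.
\end{lemma}
\begin{IEEEproof}
Poisson summation gives $|\mathcal C|\sum_{y\in\mathcal C^\perp}g(y)=\sum_{x\in\mathcal C}\widehat g(x)$. So the first distribution determines the second if $\widehat{\Sp(w^*)}\subseteq\Sp(w)$. Codes of dimension one show that this inclusion is also necessary. Now exchange the two weights, or compare dimensions.
\end{IEEEproof}

\subsection{Regular ideal weights}

\begin{definition}
An \emph{ideal weight} has the form $w(x)=\omega(\langle x\rangle)$, where $\omega$ is a strictly increasing function on the ideals of a preorder on $[n]$ and $\omega(\emptyset)=0$. It is \emph{regular} if, for each $b$, the three numbers
\begin{gather*}
|I|,\qquad |\{A\subseteq I:\omega(A)=b\}|,\qquad |\{A\supseteq I:\omega(A)=b\}|
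\end{gather*}
depend only on $\omega(I)$, where $A$ and $I$ range over ideals. Its \emph{dual} is the S-weight
\[
w^\perp(y)=\omega([n])-\omega(J(y)),
\]
where $J(y)$ is the largest ideal disjoint from $\supp y$.
\end{definition}

\begin{proposition}\label{prop:ideal}
Suppose that an S-weight $w$ and a weight $w^*$ satisfy a MacWilliams identity. Then $\delta_i(x)>0$ for all $i$ and all $x\in H_i$. If $q>2$, or if $w^*$ is an S-weight, then $w$ is an ideal weight.
\end{proposition}
\begin{IEEEproof}
We have $f\in\Sp(w^*)$. For $X=\{a:f(a)=t_i\}$ this gives $1_X\in\Sp(w^*)$, and so $\widehat{1_X}\in\Sp(w)$. By Lemmas~\ref{lem:fourier} and~\ref{lem:edge}, $\widehat{1_X}$ separates $x$ from $x+e_i$ when $x\in H_i$. Hence so does $w$.

Suppose that $w^*$ is an S-weight, and let $a\in\Phi_i$. The map $R_{i,a}$ fixes every function in $\Sp(w)$, so its action on checks fixes $w^*\in\widehat{\Sp(w)}$. Thus $w^*(a)=w^*(e_i)$. For $j\in\supp a\setminus\{i\}$, monotonicity gives
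\[
w^*(e_i)\le w^*(e_i+e_j)\le w^*(a)=w^*(e_i).
\]
Therefore $f(e_i+e_j)=t_i$, and $e_j\in W_i$ by Lemma~\ref{lem:fourier}. So $w$ is of poset type. For $q>2$ this is automatic.

In both cases, for $x_i=0$, we have $\delta_i(x)>0$ exactly when $i\notin\langle x\rangle$. This says that $w$ is an ideal weight.
\end{IEEEproof}

For an ideal weight, we regard $\Sp=\Sp(w)$ as a space of functions on ideals. On all such functions, define
\[
(Qg)(I)=q^{|I|}g(I),\qquad (\zeta g)(I)=\sum_{A\supseteq I}g(A).
\]
The transpose $\zeta^{\mathsf T}$ sums over $A\subseteq I$. Regularity means that the invertible operators $Q$, $\zeta$ and $\zeta^{\mathsf T}$ preserve $\Sp$. Let $V_A$ be the space of vectors supported on $A$. As a function on $V$,
\begin{equation}\label{eq:zeta}
\zeta g=\sum_Ag(A)\,1_{V_A}.
\end{equation}

\begin{proposition}\label{prop:regular}
An ideal weight which satisfies a MacWilliams identity with some weight is regular.
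\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{lem:mac}, $\Sp$ is closed under convolution. So the numbers
\[
p_{b,c}(x)=|\{y:w(y)=c,\ w(x-y)=b\}|
\]
depend only on $w(x)$. For a block $K$ of the preorder, let $\langle K\rangle$ be the ideal it generates, and call $\omega(\langle K\rangle)$ the \emph{color} of $K$. Colors increase strictly along the order. Say that $x$ has \emph{top} $K$ if $\langle x\rangle=\langle K\rangle$.

A nonzero $x$ has a top if, and only if, it is not a sum of two vectors of smaller weight. Indeed, if $x$ has top $K$, one of the summands is nonzero on $K$. If $\langle x\rangle$ has several maximal blocks, we split off the part of $x$ on one of them. Consequently, every vector whose weight is a color $c$ has a top of color $c$.

\emph{The operator $Q$.} Let $x$ have top $K$, of color $c$. As in \cite[Lemma~3.2]{XKHiso}, $w(y)\le c$ and $w(x-y)\le c$ both hold exactly when $y\in V_{\langle K\rangle}$. This is because one of $y$, $x-y$ is nonzero on $K$, and $\omega$ is strictly increasing. There are $q^{|\langle K\rangle|}$ such $y$. Among them, $q^{|\langle K\rangle|}(1-q^{-|K|})$ have weight $c$, namely those with top $K$. Both counts are sums of numbers $p_{b,b'}(x)$. So $|K|$ depends only on $c$, and so does the number $n_c$ of vectors with top $K$.

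Now let $x$ be arbitrary, let $I=\langle x\rangle$, and let $y$ have top $K$. Then
\begin{equation}\label{eq:top}
\begin{aligned}
\langle x-y\rangle&\subseteq I&&\text{if }K\subseteq I,\\
\langle x-y\rangle&=I\cup\langle K\rangle&&\text{otherwise.}
\end{aligned}
\end{equation}
If $m_c(I)$ is the number of blocks of color $c$ in $I$, it follows that $\sum_{b\le w(x)}p_{b,c}(x)=n_cm_c(I)$. Hence $m_c\in\Sp$ for every color. So $|I|$ depends only on $\omega(I)$, and $Q$ preserves $\Sp$.

\emph{The operator $\zeta$.} Let $(U_cg)(I)=\sum_K g(I\cup K)$, summed over the blocks $K\not\subseteq I$ of color $c$ for which $I\cup K$ is an ideal. Take $g=1_{\{\omega=b\}}$. Then $(U_cg)(I)=0$ unless the ideals of weight $b$ have the same color counts as $I$, except for one more block of color $c$. This condition depends only on $\omega(I)$. When it holds, \eqref{eq:top} gives $p_{b,c}(x)=n_c(U_cg)(I)$. So $U_c$ preserves $\Sp$.

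Blocks of one color are incomparable, so $(\exp U_c)g$ sums $g$ over the ideals obtained by adding any set of blocks of color $c$. If $c_1<\dots<c_r$ are the colors, then
\begin{equation}\label{eq:exp}
\zeta=\exp(U_{c_1})\cdots\exp(U_{c_r}).
\end{equation}
Hence $\zeta$ preserves $\Sp$.

\emph{The operator $\zeta^{\mathsf T}$.} Put $(g\vee h)(I)=\sum_{A\cup B=I}g(A)h(B)$. The convolution of $q^{-|A|}1_{V_A}$ with $q^{-|B|}1_{V_B}$ is $q^{-|A\cup B|}1_{V_{A\cup B}}$. By \eqref{eq:zeta}, the operator $\zeta Q^{-1}$ therefore turns $\vee$ into convolution. So $\Sp$ is closed under $\vee$.

Take $g=1_{\{\omega=b\}}$ and $h=1_{\{\omega=c\}}$, with $c$ a color. Then $(U_c^{\mathsf T}g)(I)=0$ unless $I$ has the same color counts as the ideals of weight $b$, except for one more block of color $c$. When this holds, $A\cup\langle K\rangle=I$ with $\omega(A)=b$ and $K$ of color $c$ means that $A=I\setminus K$. So $(U_c^{\mathsf T}g)(I)=(g\vee h)(I)$. Thus $U_c^{\mathsf T}$ preserves $\Sp$, and by \eqref{eq:exp} so does $\zeta^{\mathsf T}$.
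\end{IEEEproof}

\subsection{Classification}

The sufficiency below is a M\"obius inversion argument, of the kind used by Choi, Hyun, Kim and Oh \cite{CHKO} and by Ravagnani \cite{Rav}. The main point is necessity, where no poset is given in advance.

\begin{theorem}\label{thm:mac}
Over any finite field, two S-weights $w,w^*$ satisfy a MacWilliams identity if, and only if, $w$ is a regular ideal weight and $w^*$ has the same spheres as $w^\perp$. For $q>2$, the same holds when $w$ is an S-weight and $w^*$ is an arbitrary weight.
\end{theorem}
\begin{IEEEproof}
Let $w$ be a regular ideal weight. The transform $\widehat{1_{V_A}}(y)$ equals $q^{|A|}$ if $A\subseteq J(y)$, and $0$ otherwise. By \eqref{eq:zeta},
\[
\widehat g(y)=(\zeta^{\mathsf T}Q\zeta^{-1}g)(J(y)).
\]
Regularity gives $\widehat\Sp=\{g\circ J:g\in\Sp\}=\Sp(w^\perp)$. By Lemma~\ref{lem:mac}, the pair $(w,w^*)$ satisfies an identity exactly when $w^*$ and $w^\perp$ have the same spheres. The necessity of the condition on $w$ follows from Propositions~\ref{prop:ideal} and~\ref{prop:regular}.
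\end{IEEEproof}

The condition does not involve $q$. For a $(P,\pi,L)$-weight, $w^\perp$ is the $(P^\perp,\pi,L)$-weight, and the two take equally many values. When $P$ is hierarchical, a color records the level and the label of a block. The proof of Proposition~\ref{prop:regular} then shows that regularity implies the unique decomposition property. Conversely, that property provides a symmetry between any two ideals of equal weight. So Theorem~\ref{thm:mac} contains \cite[Thm.~5]{MF}.

\begin{remark}
The last sentence of Theorem~\ref{thm:mac} is false for $q=2$. The spheres of a weight from part 2) of Theorem~\ref{thm:binary} are the orbits of a linear group. By Lemma~\ref{lem:mac}, it satisfies a MacWilliams identity with any weight whose spheres are the orbits of the transposed group. So every parity structure carries such an identity, whereas ideal weights are of poset type. For binary pairs in which $w^*$ does not respect support, we have these examples and the necessary condition in Proposition~\ref{prop:ideal}, but not a classification.
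\end{remark}

\begin{thebibliography}{20}

\bibitem{MF}
R.~A. Machado and M.~Firer, ``Weights which respect support and NN-decoding,'' arXiv:1804.07809, 2018; journal version in \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, pp.~3664--3674, 2020. Theorem numbers refer to the 2018 version.

\bibitem{BGL}
R.~A. Brualdi, J.~S. Graves, and K.~M. Lawrence, ``Codes with a poset metric,'' \emph{Discrete Math.}, vol.~147, pp.~57--72, 1995.

\bibitem{Gab}
E.~Gabidulin, ``Combinatorial metrics in coding theory,'' in \emph{2nd International Symposium on Information Theory}. Akad\'emiai Kiad\'o, 1973.

\bibitem{APF}
M.~M.~S. Alves, L.~Panek, and M.~Firer, ``Error-block codes and poset metrics,'' \emph{Adv. Math. Commun.}, vol.~2, pp.~95--111, 2008.

\bibitem{EFM}
T.~Etzion, M.~Firer, and R.~A. Machado, ``Metrics based on finite directed graphs and coding invariants,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

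\bibitem{PFKH}
L.~Panek, M.~Firer, H.~K. Kim, and J.~Y. Hyun, ``Groups of linear isometries on poset structures,'' \emph{Discrete Math.}, vol.~308, pp.~4116--4123, 2008.

\bibitem{PMF}
J.~A. Pinheiro, R.~A. Machado, and M.~Firer, ``Combinatorial metrics: MacWilliams-type identities, isometries and extension property,'' \emph{Des. Codes Cryptogr.}, vol.~87, no.~2--3, 2019.

\bibitem{XKHiso}
Y.~Xu, H.~Kan, and G.~Han, ``Isometries and MacWilliams extension property for weighted poset metric,'' arXiv:2202.01551, 2022.

\bibitem{PFA}
L.~Panek, M.~Firer, and M.~M.~S. Alves, ``Symmetry groups of Rosenbloom-Tsfasman spaces,'' \emph{Discrete Math.}, vol.~309, pp.~763--771, 2009.

\bibitem{PP}
L.~Panek and N.~M.~P. Panek, ``Symmetry group of ordered Hamming block space,'' arXiv:1705.09987, 2017.

\bibitem{Hyun}
J.~Y. Hyun, ``A subgroup of the full poset-isometry group,'' \emph{SIAM J. Discrete Math.}, vol.~24, no.~2, pp.~589--599, 2010.

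\bibitem{KO}
H.~K. Kim and D.~Y. Oh, ``A classification of posets admitting the MacWilliams identity,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1424--1431, 2005.

\bibitem{PF}
J.~A. Pinheiro and M.~Firer, ``Classification of poset-block spaces admitting MacWilliams-type identity,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~12, pp.~7246--7252, 2012.

\bibitem{XKHref}
Y.~Xu, H.~Kan, and G.~Han, ``Reflexivity of partitions induced by weighted poset metric and combinatorial metric,'' arXiv:2201.10828, 2022.

\bibitem{KP}
N.~Keller and H.~Pilpel, ``Linear transformations of monotone functions on the discrete cube,'' \emph{Discrete Math.}, vol.~309, pp.~4210--4214, 2009.

\bibitem{Chr}
D.~Christofides, ``Influences of monotone Boolean functions,'' arXiv:0909.5652, 2009.

\bibitem{BPRS}
R.~A. Bailey, C.~E. Praeger, C.~A. Rowley, and T.~P. Speed, ``Generalized wreath products of permutation groups,'' \emph{Proc. London Math. Soc.} (3), vol.~47, pp.~69--82, 1983.

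\bibitem{GL}
H.~Gluesing-Luerssen, ``Fourier-reflexive partitions and MacWilliams identities for additive codes,'' arXiv:1304.1207, 2013.

\bibitem{CHKO}
S.~Choi, J.~Y. Hyun, H.~K. Kim, and D.~Y. Oh, ``MacWilliams-type equivalence relations,'' arXiv:1205.1090, 2012.

\bibitem{Rav}
A.~Ravagnani, ``Duality of codes supported on regular lattices, with an application to enumerative combinatorics,'' arXiv:1510.02383, 2015.

\end{thebibliography}
\end{document}
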